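# Unique Continuation for Mooney–Rivlin Elasticity at $C^{1,1}$ Deformations and a Surjectivity Criterion for Boundary Force Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unique continuation for three-dimensional Mooney–Rivlin elasticity, compressible or incompressible, linearized at a finite deformation. Deformation gradient, material parameters and pressure are assumed to be locally Lipschitz. No smallness, symmetry or analyticity is required. Nonlinear equilibria which have this regularity up to an open piece of a Lipschitz boundary are determined by their displacement and traction on that piece. For the control of the compressible model by boundary forces, we show that the linearized constraint at such a deformation is surjective if and only if the tangent stiffness operator is Fredholm. It need not be invertible. Under a Gårding inequality, this yields Lagrange multipliers at $C^2$ local solutions in a smooth setting with separated boundary conditions, and bounds for the normal steps of composite step methods that hold uniformly on fine meshes and across buckling points.

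**AMS MSC:** 35B60, 74B20, 49K20, 49M37

**Keywords:** nonlinear elasticity, unique continuation, Carleman estimates, constraint qualification, composite step methods

## 1. Introduction

On a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^3$ we study the optimal control problem

$$\min f(y,u)\quad\text{s.t.}\quad c(y,u)=A(y)-Bu=0. \tag{1}$$

Here $y$ is the deformation of an elastic body, $u$ is a force on a part $\Gamma_N$ of its boundary, and the constraint is the equilibrium equation for the Mooney–Rivlin energy

$$W(x,F)=a(x)|F|^2+b(x)|\operatorname{Cof}F|^2+h(x,\det F). \tag{2}$$

Throughout, $a>0$ and $b\ge0$ are Lipschitz on $\overline\Omega$, and $h\in C^3(\mathbb R^3\times\,]0,\infty[)$ is convex in its second argument. Problems of this type arise in implant design. For the version in which $y$ minimizes the energy, existence of solutions is shown in [11, 16], and optimality conditions are derived formally in [11].

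Schaller, Schiela and Stöcklein [15] solve (1) by an inexact variant of the composite step method of [12]. The method rests on the assumption that $c'(y,u)$ is surjective. This assumption makes the normal step well defined, and it is also the constraint qualification for (1). It is evident when $A'(y)$ is invertible. In finite elasticity, however, $A'(y)$ becomes singular whenever the body buckles or snaps through.

At such a state, surjectivity fails if some buckling mode vanishes on $\Gamma_N$, because no control can act on that mode. The mode would have zero displacement and zero traction on $\Gamma_N$. Thus the basic assumption of the method is a question of *unique continuation* for the equations linearized at a finite deformation.

Ellipticity alone does not answer this question. Pliś [14] constructed a smooth fourth order elliptic equation in $\mathbb R^3$ without unique continuation. For the isotropic Lamé system the property holds with Lipschitz coefficients, see [10] and the references therein. For elasticity with residual stress it was proved by Nakamura and Wang [13] for small stress and by Uhlmann and Wang [19] for large stress, see also Isakov and Kim [8]. The principal symbol in these works is a multiple of the identity plus a matrix of rank one, so that the divergence decouples the system. For (2), this structure corresponds to the neo-Hookean case $b=0$. For $b>0$ the symbol is in general orthotropic, with three characteristic factors that cross and merge as the strain varies. We are not aware of an earlier unique continuation theorem for this system with non-analytic coefficients.

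Our main result is unique continuation for all $b\ge0$ and for strains of any size, provided that the deformation gradient is locally Lipschitz. Theorem 4.1 gives a Hölder stability estimate and includes the incompressible material. Theorems 4.2 and 4.3 give uniqueness for the linearized and the nonlinear Cauchy problem.

The new ingredient is algebraic. Besides the divergence, a second scalar quantity satisfies an elliptic equation of its own, and the two together diagonalize the system (Lemma 2.4). As in [8], a Carleman estimate with two large parameters then controls the coupling. A smoothing argument allows us to do this with Lipschitz coefficients.

For problem (1) it follows that, at deformations of this regularity, $c'(y,u)$ is surjective precisely if $A'(y)$ is Fredholm (Theorem 5.1). Hence buckling with finitely many modes is no obstruction, however small $\Gamma_N$ is. Under a Gårding inequality, Section 6 draws the consequences for optimality conditions and Newton's method in a smooth setting, and for the inexact normal steps of [15].

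As in the computations of [15], our constraint is the equilibrium equation. Regularity of the state is a hypothesis. We do not address whether energy minimizers are regular or satisfy this equation, cf. [2].

## 2. The linearized equations

In this section, we write the compressible and the incompressible linearization as one system and reduce its symbol to three scalar ones. Let $D\subset\mathbb R^3$ be open and connected. Primes denote derivatives with respect to $F$, or to $J=\det F$ in the case of $h$.

### 2.1. Definition of the system

With $W_0=a|F|^2+b|\operatorname{Cof}F|^2$, the tensor $W''$ has the form

$$\mathbb A=W_0''(F)+h_1\det{}''(F)+h_2\operatorname{Cof}F\otimes\operatorname{Cof}F, \tag{3}$$

where $h_1=h'(x,J)$ and $h_2=h''(x,J)$. The incompressible material has the stress $W_0'(F)+\pi\operatorname{Cof}F$, with a pressure $\pi$ and the constraint $\det F=1$. Its linearization in the direction $(v,s)$ reads

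$$\operatorname{div}(\mathbb A\nabla v+s\operatorname{Cof}F)=0,\qquad \operatorname{Cof}F:\nabla v=0, \tag{4}$$

where $\mathbb A$ is given by (3) with $h_1=\pi$ and $h_2=0$.

**Definition 2.1.** The coefficients $F,a,b,h_1,h_2$, and a further coefficient $\beta$ used below, are *admissible* on a set if they are locally Lipschitz there and satisfy $\det F>0$, $a>0$, $b\geq0$, $h_2\ge0$ and $0\le\beta\le1$. The field $F$ need not be a gradient.

For a frequency $\xi$ we set $\zeta=F^{-T}\xi$ and

$$G=2aFF^T,\quad \theta=4abJ^2,\quad K=\theta G^{-1},\quad \kappa=\operatorname{tr}K,\quad H=G-K+\kappa I.$$

The matrices $G$ and $H$ are positive definite. We define

$$Q(x,\xi)=(\zeta\cdot G\zeta)I+(\zeta\cdot\zeta)K-K\zeta\otimes\zeta-\zeta\otimes K\zeta+\kappa\,\zeta\otimes\zeta. \tag{5}$$

The operator $Q(x,\partial)$ is obtained by replacing $\xi_j$ with $\partial_j$, all coefficients standing to the left. We use the same convention for other symbols.

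**Lemma 2.2.** *The principal symbol of $\operatorname{div}(\mathbb A\nabla\,\cdot\,)$ is $Q+\mu\,\zeta\otimes\zeta$ with $\mu=h_2J^2$. For real $\xi$ it is bounded below by $2a|\xi|^2I$.*

*Proof.* The symbol is the symmetric matrix of the form $\eta\mapsto\mathbb A(\eta\otimes\xi,\eta\otimes\xi)$. For $F_t=F+t\eta\otimes\xi=(I+t\eta\otimes\zeta)F$ we have

$$\det F_t=J(1+t\eta\cdot\zeta),\qquad \operatorname{Cof}F_t=(I+tX)\operatorname{Cof}F,\qquad X=(\eta\cdot\zeta)I-\zeta\otimes\eta.$$

Thus $h_1$ does not contribute, and $h_2$ contributes $\mu(\eta\cdot\zeta)^2$. The second derivative of $a|F_t|^2$ is $2a|\xi|^2|\eta|^2=(\zeta\cdot G\zeta)|\eta|^2$. Since $K=2b\operatorname{Cof}F(\operatorname{Cof}F)^T$, that of $b|\operatorname{Cof}F_t|^2$ is

$$\operatorname{tr}(XKX^T)=\kappa(\eta\cdot\zeta)^2-2(\eta\cdot\zeta)(\eta\cdot K\zeta)+|\zeta|^2\,\eta\cdot K\eta\ \ge0.\qquad\square$$

For a vector field $v$ and a scalar function $s$ we introduce the residuals

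$$r=Q(x,\partial)v+(1-\beta)F^{-T}\nabla s,\qquad d=F^{-T}:\nabla v-\beta s. \tag{6}$$

We will study pairs $(v,s)\in H^2_{\rm loc}(D)\times H^1_{\rm loc}(D)$ such that, for a locally bounded function $M$,

$$|r|+|\nabla d|\le M\,(|v|+|\nabla v|+|s|)\quad\text{a.e. in }D. \tag{7}$$

**Lemma 2.3.** *Let the coefficients be admissible on $D$.*

1. *If $v\in H^1_{\rm loc}(D)$ is a weak solution of $\operatorname{div}(\mathbb A\nabla v)=0$, then $v\in H^2_{\rm loc}(D)$, and (7) holds with $\beta=1/(1+\mu)$ and $s=(1+\mu)F^{-T}:\nabla v$.*
2. *If $\det F=1$, $h_2=0$, and $(v,s)\in H^2_{\rm loc}\times H^1_{\rm loc}$ solves (4), then (7) holds with $\beta=0$.*

*Proof.* The tensor $\mathbb A$ is locally Lipschitz and satisfies the Legendre–Hadamard condition by Lemma 2.2. This gives interior $H^2$-regularity in the first case [6, Chapter 4]. In both cases $d=0$. By Lemma 2.2, $r$ differs from the left-hand side of the differential equation only by terms in which a derivative falls on a coefficient. These are bounded by $M(|\nabla v|+|s|)$. □

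### 2.2. Reduction to scalar equations

We introduce the matrices

$$\Pi=\operatorname{Cof}G+\theta I,\qquad T=G^{-1}\operatorname{Cof}\Pi,$$

$$N_2=\theta\,\Pi^{-1},\qquad N_1=\kappa I-K-N_2\big((\kappa+\operatorname{tr}G)I-G\big).$$

The first two are positive definite. All four are smooth functions of $(F,a,b)$, also where principal stretches coincide, and so they are locally Lipschitz in $x$.

**Lemma 2.4.** *The symbol (5) satisfies*

$$Q\zeta=(\zeta\cdot H\zeta)\,\zeta,\qquad QG\zeta=(\zeta\cdot G\zeta)\,H\zeta, \tag{8}$$

$$Q=(\zeta\cdot\Pi^{-1}\zeta)\,T+N_1\zeta\otimes\zeta+N_2\zeta\otimes H\zeta. \tag{9}$$

*Proof.* The first identity is immediate from (5). For the second we use $KG=\theta I$:

$$QG\zeta=(\zeta\cdot G\zeta)G\zeta+\theta(\zeta\cdot\zeta)\zeta-(\zeta\cdot G\zeta)K\zeta-\theta(\zeta\cdot\zeta)\zeta+\kappa(\zeta\cdot G\zeta)\zeta.$$

To prove (9) at a fixed point, we choose an orthonormal eigenbasis of $G$. All the coefficient matrices are then diagonal, and we index their diagonal entries by subscripts. Let $\{i,j,l\}=\{1,2,3\}$, so that

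$$\Pi_i=G_jG_l+\theta,\qquad T_i=\frac{\Pi_j\Pi_l}{G_i},\qquad N_{1,i}=\kappa-K_i-\frac{\theta(\kappa+G_j+G_l)}{\Pi_i}.$$

From $K_j\Pi_i=\theta(G_l+K_j)$ we obtain

$$N_{1,i}+N_{2,i}H_j=\kappa-K_i-\frac{\theta(G_l+K_j)}{\Pi_i}=\kappa-K_i-K_j.$$

Since $Q_{ij}=(\kappa-K_i-K_j)\zeta_i\zeta_j$, the matrix $Q-N_1\zeta\otimes\zeta-N_2\zeta\otimes H\zeta$ is diagonal. Its $i$-th entry is a linear combination of $\zeta_1^2,\zeta_2^2,\zeta_3^2$. The coefficient of $\zeta_j^2$ is $G_j+K_i=\Pi_l/G_i=T_i/\Pi_j$, and likewise for $\zeta_l^2$. The coefficient of $\zeta_i^2$ is

$$H_i-N_{1,i}-\frac{\theta H_i}{\Pi_i}=\frac{G_iG_jG_l+\theta(G_j+G_l+K_i)}{\Pi_i}=\frac{T_i}{\Pi_i}.\qquad\square$$

The first identity in (8) is the classical fact that these materials carry longitudinal waves in every direction [9]. For the incompressible material, the factorization of the characteristic determinant can be read off from the wave speeds in [3]. We need the stronger matrix identities for the following reduction.

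**Corollary 2.5.** *Define the positive definite quadratic forms in $\xi$*

$$q_1=\beta\,\zeta\cdot H\zeta+(1-\beta)\,\zeta\cdot\zeta,\qquad q_2=\zeta\cdot G\zeta,\qquad q_3=\zeta\cdot\Pi^{-1}\zeta.$$

*For $v\in\mathbb C^3$ and $s\in\mathbb C$ let*

$$r=Qv+(1-\beta)s\zeta,\qquad d=\zeta\cdot v-\beta s,\qquad z=H\zeta\cdot v+(1-\beta)s.$$

*Then, as polynomial identities in $\xi$,*

$$q_1s=\zeta\cdot r-(\zeta\cdot H\zeta)\,d,\qquad q_2z=G\zeta\cdot r, \tag{10}$$

$$q_3Tv=r-(1-\beta)s\,\zeta-(d+\beta s)N_1\zeta-\big(z-(1-\beta)s\big)N_2\zeta. \tag{11}$$

*Proof.* For (10), multiply $r$ by $\zeta$ and by $G\zeta$, and use (8) and the symmetry of $Q$. For (11), apply (9) to $v$. □

**Remark 2.6.** Each scalar Carleman estimate loses half a derivative. Using the three forms one after another would lose $3/2$ derivatives, which is too much to absorb the first order terms in (7). In (10), however, $s$ and $z$ are estimated independently of each other. The total loss is therefore one derivative.

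## 3. A Carleman estimate for the system

In this section, we turn Corollary 2.5 into a weighted estimate. Let $0\in D$, and let $D_\rho$ be the ball of radius $\rho$ around $0$. We fix a smooth function $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)\ne0$. For large parameters $\tau\ge\lambda$ we set

$$\Phi=\frac{e^{\lambda\psi}-1}{\lambda},\qquad \|w\|_\tau=\|e^{\tau\Phi}w\|_{L^2}.$$

In this section, constants $C$ do not depend on $\lambda$ or $\tau$.

On $D_{2/\lambda}$ we have $|\lambda\psi|\le C$, $|\nabla\Phi|\le C$ and $|\nabla^2\Phi|\le C\lambda$. For large $\lambda$, the derivative of $\Phi$ in the fixed direction $\nabla\psi(0)$ is at least $1/C$ there. Integrating the derivative of $e^{2\tau\Phi}|w|^2$ in this direction gives

$$\tau\|w\|_\tau\le C\|\nabla w\|_\tau\qquad\text{for }w\in H^1_0(D_{2/\lambda}). \tag{12}$$

We use the following classical estimate [4, Chapter 2]. Let $q(x,\xi)$ be a real, uniformly positive definite quadratic form with Lipschitz coefficients on a closed ball on which $\nabla\psi\neq0$. Then, with $\varphi=e^{\lambda\psi}$,

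$$t\lambda^2\int\varphi\,|\nabla w|^2e^{2t\varphi}\,dx\le C\int|q(x,\partial)w|^2e^{2t\varphi}\,dx$$

for $\lambda\ge\lambda_0$, $t\ge t_0(\lambda)$, and smooth $w$ with compact support in the interior of the ball. Divergence and non-divergence form differ by a first order term, which is absorbed on the left. With $\tau=t\lambda$ this yields

$$\sqrt{\lambda\tau}\,\|\nabla w\|_\tau\le C\|q(x,\partial)w\|_\tau\qquad\text{for }w\in C_c^\infty(D_{2/\lambda}). \tag{13}$$

**Theorem 3.1.** *Let the coefficients be admissible on $D$. There are $C$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$, $\tau\ge\tau_0(\lambda)$, and all $(v,s)\in H^2\times H^1$ with compact support in $D_{1/\lambda}$, the residuals (6) satisfy*

$$\lambda\big(\tau\|v\|_\tau+\|\nabla v\|_\tau+\|s\|_\tau\big)\le C\big(\|r\|_\tau+\|\nabla d\|_\tau\big). \tag{14}$$

*Proof.* We abbreviate

$$E=\|\nabla v\|_\tau+\|s\|_\tau,\qquad E_2=\|\nabla^2v\|_\tau+\|\nabla s\|_\tau,\qquad R=\|r\|_\tau+\|\nabla d\|_\tau+E.$$

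By (12) it suffices to show $E\le CR/\lambda$, since for large $\lambda$ the term $E$ in $R$ can then be absorbed.

*Step 1: Ellipticity.* Evaluating (10) and (11) at $i\xi$ with real $\xi$ gives the inequality

$$|\xi|^2|v|+|\xi||s|\le C(|r|+|\xi||d|)$$

for the symbols. By Plancherel's theorem, the corresponding $L^2$-estimate holds when the coefficients are frozen at $0$. On $D_{1/\lambda}$ the coefficients differ from the frozen ones by at most $C/\lambda$. Hence, for large $\lambda$ and in unweighted $L^2$-norms,

$$\|\nabla^2v\|+\|\nabla s\|\le C\big(\|r\|+\|\nabla d\|+\|\nabla v\|+\|s\|\big).$$

We apply this to $e^{\tau\Phi}(v,s)$. As $\lambda\le\tau$, the terms with derivatives of the weight are bounded by $C(\tau E+\tau^2\|v\|_\tau)$. With (12) we get

$$E_2\le C(R+\tau E)\le C\tau R. \tag{15}$$

*Step 2: Smoothing.* Let $S$ be convolution with a standard mollifier of radius $\varepsilon=\delta/\tau$, where $\delta\in\,]0,1]$. It maps functions supported in $D_{1/\lambda}$ into $C_c^\infty(D_{2/\lambda})$. Over a distance $\varepsilon$, the weight $e^{\tau\Phi}$ changes at most by a factor $C$, and a Lipschitz coefficient $k$ changes at most by $C\varepsilon$. For multi-indices $|\nu|\le2$, Young's inequality therefore gives

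$$\|\partial^\nu Sw\|_\tau\le C\varepsilon^{-|\nu|}\|w\|_\tau,\qquad \|k\,\partial^\nu Sw-\partial^\nu S(kw)\|_\tau\le C\varepsilon^{1-|\nu|}\|w\|_\tau, \tag{16}$$

as well as $\|w-Sw\|_\tau\le C\varepsilon\|\nabla w\|_\tau$. The constants are independent of $\delta$. The last estimate and (15) imply

$$E\le\|\nabla Sv\|_\tau+\|Ss\|_\tau+C\delta\,(R/\tau+E).$$

We fix $\delta$ with $C\delta\le1/2$, and from now on constants may depend on it. Then

$$E\le2\|\nabla Sv\|_\tau+2\|Ss\|_\tau+R/\tau. \tag{17}$$

*Step 3: Differentiation with frozen coefficients.* In accordance with Corollary 2.5, let

$$z=(HF^{-T}):\nabla v+(1-\beta)s.$$

Each of $r,d,z$ is a finite sum $\sum k_iw_i$ with Lipschitz coefficients $k_i$. For $r$, the $w_i$ are components of $(\nabla^2v,\nabla s)$. For $d$ and $z$, they are components of $(\nabla v,s)$. For these three sums we define

$$\partial_\circ^\nu\Big(\sum k_iw_i\Big):=\sum k_i\,\partial^\nu Sw_i.$$

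By (15) and (16),

$$\begin{aligned}\|\partial_\circ^\nu r\|_\tau&\le C\tau^{|\nu|}\|r\|_\tau+C\tau^{|\nu|-1}E_2\le C\tau^{|\nu|}R,&&|\nu|=0,1,\\ \|\partial_\circ^\nu d\|_\tau&\le C\tau^{|\nu|-1}(\|\nabla d\|_\tau+E)\le C\tau^{|\nu|-1}R,&&|\nu|=1,2,\\ \|\partial_\circ^\nu z-\partial^\nu Sz\|_\tau&\le C\tau^{|\nu|-1}E,&&|\nu|=1,2.\end{aligned} \tag{18}$$

For each fixed $x$, (10) and (11) are polynomial identities in $\xi$. They remain true if we replace $\xi$ by $\partial$ and let it act on the smooth functions $Sv$ and $Ss$ only. The products $\xi^\nu r$, $\xi^\nu d$, $\xi^\nu z$ then become $\partial_\circ^\nu r$, $\partial_\circ^\nu d$, $\partial_\circ^\nu z$.

*Step 4: The scalar estimates.* In this way (10) and (18) give

$$\|q_1(x,\partial)Ss\|_\tau+\|q_2(x,\partial)Sz\|_\tau\le C\tau R.$$

By (13),

$$\|\nabla Ss\|_\tau+\|\nabla Sz\|_\tau\le C\sqrt{\tau/\lambda}\;R. \tag{19}$$

Since $T^{-1}$ is bounded, (11), (18) and (19) give

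$$\|q_3(x,\partial)Sv\|_\tau\le C\big(R+\|\nabla Ss\|_\tau+\|\nabla Sz\|_\tau\big)\le C\sqrt{\tau/\lambda}\;R.$$

Applying (13) to each component of $Sv$, we find $\|\nabla Sv\|_\tau\le CR/\lambda$. By (12) and (19), also $\|Ss\|_\tau\le CR/\sqrt{\lambda\tau}\le CR/\lambda$. Now (17) yields $E\le CR/\lambda$. □

## 4. Unique continuation

In this section, we derive our main results, first in the interior and then for data on the boundary.

### 4.1. Continuation from an open set

For $O\subset D$ we write

$$\mathcal N(O)^2=\int_O\big(|v|^2+|\nabla v|^2+|s|^2\big)\,dx.$$

**Theorem 4.1.** *Let the coefficients be admissible on $D$, and let $M$ be locally bounded. Let $\omega\subset D$ be open and nonempty, and let $O\subset D$ be compact. Then there are $C>0$ and $\vartheta\in\,]0,1]$ such that every solution $(v,s)\in H^2_{\rm loc}\times H^1_{\rm loc}$ of (7) with $\mathcal N(D)<\infty$ satisfies*

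$$\mathcal N(O)\le C\,\mathcal N(\omega)^{\vartheta}\,\mathcal N(D)^{1-\vartheta}. \tag{20}$$

*Every solution of (7) that vanishes on $\omega$ vanishes on $D$. In particular, both statements hold for the compressible and the incompressible system of Lemma 2.3.*

*Proof.* We call a subset of $D$ *good* if it satisfies an estimate of the form (20), with constants independent of the solution. Since $\vartheta$ may always be decreased, finite unions of good sets are good. Let $Z$ be the set of points of $D$ without a good neighborhood. It is relatively closed and disjoint from $\omega$, and compact subsets of $D\setminus Z$ are good. We have to show that $Z$ is empty.

Otherwise, since $D$ is connected, some point $x_1\in D\setminus Z$ has a nearest point in $Z$. We take this nearest point as the origin and set $\psi(x)=x\cdot x_1-|x|^2$. For $x\in Z$, the inequality $|x-x_1|\ge|x_1|$ implies $\psi(x)\le-|x|^2/2$.

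We fix $\lambda$ large compared with the constant in (14) and a bound for $M$ near $0$. Let $\chi\in C_c^\infty(D_{1/\lambda})$ equal one near $0$. We apply (14) to $\chi\,(v,s)$, insert (7), and absorb the terms without derivatives of $\chi$. This gives

$$\|\chi v\|_\tau+\|\nabla(\chi v)\|_\tau+\|\chi s\|_\tau\le C\,\big\|\mathbf 1_{\operatorname{supp}\nabla\chi}\,(|v|+|\nabla v|+|s|)\big\|_\tau.$$

There is $\eta>0$ with $\Phi<-2\eta$ on $Z\cap\operatorname{supp}\nabla\chi$. The compact set $O_1=\operatorname{supp}\nabla\chi\cap\{\Phi\ge-2\eta\}$ does not meet $Z$, and so it is good. On a small ball $D_\rho$ we have $\chi=1$ and $\Phi\ge-\eta$. Therefore

$$\mathcal N(D_\rho)\le C\big(e^{C_1\tau}\mathcal N(O_1)+e^{-\eta\tau}\mathcal N(D)\big)$$

for $\tau\ge\tau_0$, and after enlarging $C$ for all $\tau\ge0$. We choose $\tau$ such that the two terms are equal, or let $\tau\to\infty$ if $\mathcal N(O_1)=0$. With $\vartheta_1=\eta/(C_1+\eta)$ we obtain

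$$\mathcal N(D_\rho)\le2C\,\mathcal N(O_1)^{\vartheta_1}\mathcal N(D)^{1-\vartheta_1}.$$

Thus $D_\rho$ is good, which contradicts $0\in Z$. The second statement follows by applying (20) on connected, relatively compact subdomains of $D$. □

### 4.2. Continuation from the boundary

Let $\Sigma\subset\partial\Omega$ be nonempty and relatively open, and let $n$ be the outer normal.

**Theorem 4.2.** *Let the coefficients of $\mathbb A$ be admissible on $\Omega\cup\Sigma$. Let $p\in H^1(\Omega)^3$ satisfy $p=0$ on $\Sigma$ and*

$$\int_\Omega\mathbb A\nabla p:\nabla v\,dx=0$$

*for all smooth $v$ that vanish near $\partial\Omega\setminus\Sigma$. Then $p=0$.*

*Proof.* We may assume $0\in\Sigma$. For small $\rho$ we have $D_\rho\cap\partial\Omega\subset\Sigma$, and the coefficients have Lipschitz extensions from $\Omega\cap D_\rho$ to $D_\rho$. After replacing $b$ and $h_2$ by their positive parts and decreasing $\rho$, they are admissible on $D=\Omega\cup D_\rho$.

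The extension of $p$ by zero belongs to $H^1(D)^3$ and solves $\operatorname{div}(\mathbb A\nabla p)=0$ weakly in $D$. It vanishes on the nonempty open set $D_\rho\setminus\overline\Omega$. Lemma 2.3 and Theorem 4.1 give $p=0$. □

Since Theorem 4.1 applies to a differential inequality, it also covers the nonlinear equations.

**Theorem 4.3.** *Let $y_1,y_2$ be deformations whose gradients are locally Lipschitz on $\Omega\cup\Sigma$ and have positive determinant there. Let $P_i=W'(x,\nabla y_i)$. If*

$$\operatorname{div}P_1=\operatorname{div}P_2\ \text{ in }\Omega,\qquad y_1=y_2\ \text{ and }\ P_1n=P_2n\ \text{ a.e. on }\Sigma,$$

*then $y_1=y_2$. The same holds in the incompressible case, where $\det\nabla y_i=1$ and $P_i=W_0'(x,\nabla y_i)+\pi_i\operatorname{Cof}\nabla y_i$ with $\pi_i$ locally Lipschitz on $\Omega\cup\Sigma$. In that case also $\pi_1=\pi_2$.*

*Proof.* Let $v=y_2-y_1$ and $F=\nabla y_1$. At almost every point of $\Sigma$ we have $\nabla v=\eta\otimes n$ for some vector $\eta$. Along $F_t=F+t\eta\otimes n$, $t\in[0,1]$, the determinant is affine and hence positive.

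*Compressible case.* The function $t\mapsto W(x,F_t)$ has second derivative at least $2a|\eta|^2$. Its first derivatives at $0$ and $1$ are $\eta\cdot P_1n$ and $\eta\cdot P_2n$, which coincide. Thus $\eta=0$, and $v$ and $\nabla v$ vanish on $\Sigma$.

We extend the coefficients to $D=\Omega\cup D_\rho$ as above. The extension of $v$ by zero lies in $W^{2,\infty}_{\rm loc}(D)$. We subtract the two equations in non-divergence form. Since $\nabla^2y_2$ is locally bounded, this gives

$$|(Q+\mu\,\zeta\otimes\zeta)(x,\partial)v|\le M|\nabla v|.$$

Hence (7) holds with $\beta$ and $s$ as in Lemma 2.3(1), and Theorem 4.1 gives $v=0$.

*Incompressible case.* Here $\det F_t=1$ for all $t$, so that $\eta\cdot(\operatorname{Cof}F_t)n=0$. The pressures do not contribute to $\eta\cdot P_in$, and the same argument with $W_0$ gives $\eta=0$. Equality of the tractions then shows that $s=\pi_2-\pi_1$ vanishes on $\Sigma$.

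We extend $v$ and $s$ by zero and take $\beta=0$. Subtracting the equations and using $\operatorname{div}\operatorname{Cof}\nabla y_i=0$ gives $|r|\le M|\nabla v|$. Expanding $\det(F+\nabla v)=\det F=1$ gives

$$d=-F:\operatorname{Cof}\nabla v-\det\nabla v.$$

The right-hand side is at least quadratic in $\nabla v$, so $|\nabla d|\le M|\nabla v|$. Again Theorem 4.1 applies. □

**Remark 4.4.** For a smooth equilibrium of a homogeneous analytic material without body force, continuation in the interior also follows from analyticity. That argument is not available at a boundary with non-analytic loads, for inhomogeneous materials, or at the infeasible iterates of an optimization method.

## 5. Surjectivity of the linearized constraint

In this section, we return to problem (1) in the setting of [15, Section 7.2]. Let $\Gamma_D,\Gamma_N,\Gamma_C$ be disjoint parts of $\Gamma=\partial\Omega$. We assume that $\Gamma_N$ and the contact boundary $\Gamma_C$ are relatively open and that $\Gamma_N\ne\emptyset$. We set

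$$V=\{v\in H^1(\Omega)^3:\ v=0\text{ on }\Gamma_D\},\qquad U=L^2(\Gamma_N)^3,$$

$$\mathcal Y=\{y\in W^{1,\infty}(\Omega)^3:\ \operatorname{ess\,inf}\det\nabla y>0\}.$$

With a penalty parameter $\gamma\ge0$, the operators in (1) are

$$A(y)v=\int_\Omega W'(x,\nabla y):\nabla v\,dx-\gamma\int_{\Gamma_C}[-y_3]_+^3v_3\,ds,\qquad (Bu)v=\int_{\Gamma_N}k\,u\cdot v\,ds.$$

Here $k\in L^\infty(\Gamma_N)$ is positive almost everywhere, and [15] has $k=1$. The derivative of $A$ at $y\in\mathcal Y$ extends to the symmetric operator $A'(y):V\to V^\star$,

$$A'(y)(z,v)=\int_\Omega W''(x,\nabla y)\nabla z:\nabla v\,dx+3\gamma\int_{\Gamma_C}[-y_3]_+^2z_3v_3\,ds,$$

which depends continuously on $y\in\mathcal Y$. Thus $c'(y,u)=(A'(y),-B)$ maps $V\times U$ to $V^\star$.

We call $y\in\mathcal Y$ *regular* if $\nabla y$ is locally Lipschitz on $\Omega\cup\Sigma$ for some nonempty, relatively open $\Sigma\subset\Gamma_N$. It does not have to be an equilibrium. We will also refer to Gårding's inequality

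$$A'(y)(v,v)\ge c_0\|v\|_V^2-C_0\|v\|_{L^2(\Omega)}^2\quad\forall v\in V,\qquad c_0>0. \tag{21}$$

For smooth data, (21) amounts to pointwise conditions on the traction boundary [17]. It excludes surface instabilities, but it allows finitely many zero and negative eigenvalues.

**Theorem 5.1.** *Let $y$ be regular and $u\in U$.*

1. *If $p\in V$ satisfies $A'(y)p=0$ and $B^\star p=0$, then $p=0$. Equivalently, $c'(y,u)$ has dense range.*
2. *The operator $c'(y,u)$ is surjective if and only if $A'(y)$ is Fredholm. In particular, it is surjective if (21) holds.*
3. *In that case, the traces $z|_{\Gamma_C}$ of the pairs $(z,w)\in\ker c'(y,u)$ are dense in $L^2(\Gamma_C)^3$.*

*Proof.* Since $B^\star p=kp|_{\Gamma_N}$, the first claim follows from Theorem 4.2.

If $A'(y)$ is Fredholm, the range of $c'(y,u)$ contains a closed subspace of finite codimension. It is therefore closed, and equals $V^\star$ by the first claim. Conversely, surjectivity implies

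$$\|p\|_V\le C\big(\|A'(y)p\|_{V^\star}+\|B^\star p\|_U\big).$$

As $B^\star$ is compact, $A'(y)$ has closed range and finite-dimensional kernel. Being symmetric, it is Fredholm. Under (21), $A'(y)$ is a compact perturbation of a coercive operator and hence Fredholm.

For the third claim, let $g\in L^2(\Gamma_C)^3$ be orthogonal to all these traces. By the closed range theorem there is $p\in V$ with $B^\star p=0$ and $A'(y)(p,v)=\int_{\Gamma_C}g\cdot v\,ds$ for all $v\in V$. Theorem 4.2 gives $p=0$, and so $g=0$. □

The third claim says that, in the linearized model, every change of shape of $\Gamma_C$ can be approximated by means of forces on an arbitrarily small patch $\Gamma_N$.

## 6. Application to optimal control

In this section, we obtain optimality conditions and estimates for the step computation without a bound on $A'(y)^{-1}$. We use the tracking functional

$$f(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_U^2,\qquad\alpha>0,$$

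and the Lagrangian $L(y,u,p)=f(y,u)+c(y,u)p$.

### 6.1. Optimality conditions and local convergence

The operator $A$ is not differentiable on $H^1$. We therefore work in the usual Sobolev setting for the implicit function theorem in elasticity, cf. [5, Chapter 6]. In this subsection we assume the following:

- $\Gamma$, $a$, $b$, $h$, and the extension of $k$ by zero to $\Gamma$ are smooth;
- $\Gamma_D$ is a possibly empty union of connected components of $\Gamma$;
- $y_d\in L^\sigma(\Omega)^3$ for some $\sigma\in\,]3,\infty[$.

We define

$$V_\sigma=V\cap W^{2,\sigma}(\Omega)^3,\qquad U_\sigma=W^{1-1/\sigma,\sigma}(\Gamma\setminus\Gamma_D)^3,\qquad Z_\sigma=L^\sigma(\Omega)^3\times U_\sigma.$$

Elements of $U_\sigma$ act as controls by restriction to $\Gamma_N$. Elements of $Z_\sigma$ act on $V$ as volume and boundary forces.

**Theorem 6.1.** *Let $(y_\star,u_\star)$ be a local minimizer of (1) with respect to perturbations in $V_\sigma\times U_\sigma$. Assume that $y_\star\in\mathcal Y\cap C^2(\overline\Omega)^3$ satisfies (21), and that its third component is positive on the relative boundary of $\Gamma_C$.*

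1. *There is a unique $p_\star\in V$ with*

$$A'(y_\star)p_\star+y_\star-y_d=0,\qquad \alpha u_\star=B^\star p_\star. \tag{22}$$

2. *Assume in addition that $L_{yy}(z,z)+\alpha\|w\|_U^2>0$ at $(y_\star,u_\star,p_\star)$ for all nonzero $(z,w)\in\ker c'(y_\star,u_\star)$. Then Newton's method for the optimality system, with $u=B^\star p/\alpha$ eliminated, converges locally superlinearly to $(y_\star,p_\star)$ in $(y_\star+V_\sigma)\times V_\sigma$.*

*Proof.* Let $A_\star=A'(y_\star)$ and $N=\ker A_\star$, which is finite-dimensional. Inequality (21) implies the complementing condition [17]. Elliptic regularity [1, 18] then shows that $z\in V$ and $A_\star z\in Z_\sigma$ imply $z\in V_\sigma$. Hence $A_\star:V_\sigma\to Z_\sigma$ has kernel $N$, and its range is the annihilator of $N$. It is Fredholm of index zero.

For $y\in y_\star+V_\sigma$ near $y_\star$ and $p\in V_\sigma$, the maps $y\mapsto A(y)$ and $(y,p)\mapsto A'(y)p$ are continuously differentiable into $Z_\sigma$. For the volume terms this holds because $W^{1,\sigma}(\Omega)$ is an algebra. The contact terms vanish near the relative boundary of $\Gamma_C$. For them it suffices that $y\mapsto[-y_3]_+$ is continuous from $C^1$ into every Hölder space of exponent below one.

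By Theorem 5.1(1), the map $w\mapsto(Bw)|_N$ is onto $N^\star$. This remains true on the dense set of controls from $U_\sigma$. Given $g\in Z_\sigma$, we can thus find $w\in U_\sigma$ such that $g+Bw$ annihilates $N$, and then solve $A_\star z=g+Bw$. So $c'(y_\star,u_\star):V_\sigma\times U_\sigma\to Z_\sigma$ is surjective. By Lyusternik's theorem, $f'(y_\star,u_\star)$ vanishes on its kernel.

Now let $(z,w)\in V\times U$ satisfy $A_\star z=Bw$. Since $(Bw)|_N=0$ is a finite set of linear conditions, there are $w_j\in U_\sigma$ with $(Bw_j)|_N=0$ and $w_j\to w$ in $U$. The solutions $z_j\in V_\sigma$ of $A_\star z_j=Bw_j$ with $z_j-z\perp N$ converge to $z$ in $V$. Hence $f'(y_\star,u_\star)$ vanishes on the whole kernel in $V\times U$. Theorem 5.1 and the closed range theorem give a unique solution of (22). By regularity, $p_\star\in V_\sigma$.

For the second claim, we consider the derivative of the optimality system at $(y_\star,p_\star)$,

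$$\begin{pmatrix}A_\star&-\alpha^{-1}BB^\star\\ L_{yy}&A_\star\end{pmatrix}:V_\sigma\times V_\sigma\to Z_\sigma\times Z_\sigma.$$

Since $BB^\star:V_\sigma\to Z_\sigma$ is compact, this operator is Fredholm of index zero. Let $(z,\delta p)$ be in its kernel and set $w=B^\star\delta p/\alpha$. Then $A_\star z=Bw$ and

$$L_{yy}(z,z)=-A_\star(\delta p,z)=-(Bw)\delta p=-\alpha\|w\|_U^2.$$

By assumption, $(z,w)=0$. It follows that $A_\star\delta p=0$ and $B^\star\delta p=0$, so $\delta p=0$ by Theorem 5.1(1). The derivative is therefore an isomorphism, and the local convergence theorem for Newton's method applies. □

### 6.2. Inexact computation of normal steps

We return to the general setting of Section 5. Let $V_j\subset V$ and $U_j\subset U$ be finite-dimensional subspaces whose orthogonal projections converge strongly to the identity. Let $A_j$ and $B_j$ be the Galerkin restrictions of $A'(y)$ and $B$. The normal step and the simplified normal step of [15] both solve a problem of the form

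$$\min_{(z,w)\in V_j\times U_j}\ \|z\|_{M_y}^2+\|w\|_{M_u}^2\quad\text{s.t.}\quad A_jz-B_jw=g. \tag{23}$$

We denote its solution by $\Delta n_{\rm ex}$, and the norm whose square is minimized by $\|\cdot\|$.

In [15], problem (23) is solved by the projected preconditioned conjugate gradient (PPCG) method. The iteration starts from $(A_j^{-1}g,0)$ and uses the preconditioner

$$\begin{pmatrix}0&0&A_j^\star\\0&\tilde M_u&-B_j^\star\\A_j&-B_j&0\end{pmatrix}.$$

We denote the iterates in exact arithmetic by $\Delta n_i$. We assume that $M_y$ is uniformly equivalent to the scalar product of $V$, and that $M_u$ and $\tilde M_u$ are uniformly equivalent to that of $U$.

**Theorem 6.2.** *Let $\mathcal S\subset\mathcal Y$ be a set of regular deformations satisfying (21) that is compact in $W^{1,\infty}$. There are a $W^{1,\infty}$-neighborhood $\mathcal U$ of $\mathcal S$, integers $j_0,m$, and constants $C>0$ and $\varrho\in\,]0,1[$ such that the following holds for all $y\in\mathcal U$, $j\ge j_0$ and $g\in V_j^\star$.*

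1. *Problem (23) is solvable, and $\|\Delta n_{\rm ex}\|\le C\|g\|_{V_j^\star}$.*
2. *If $A_j$ is invertible, so that the preconditioner is defined, then*

$$\|\Delta n_{m+i}-\Delta n_{\rm ex}\|\le C\varrho^{\,i}\,\|\Delta n_{\rm ex}\|\qquad\text{for all }i\ge0.$$

*No constant depends on $\|A_j^{-1}\|$.*

*Proof.* By compactness and continuity of $A'$, inequality (21) holds with uniform constants near $\mathcal S$. By duality, the first claim follows from the estimate

$$\|p\|_V\le C\big(\|A_jp\|_{V_j^\star}+\|B_j^\star p\|_{U_j^\star}\big)\qquad\forall p\in V_j.$$

Suppose that no choice of $\mathcal U$, $j_0$ and $C$ achieves this. Then there are $j_l\to\infty$, $y_l\to y\in\mathcal S$ and $p_l\in V_{j_l}$ with $\|p_l\|_V=1$ for which both norms on the right tend to zero. Along a subsequence, $p_l\rightharpoonup p$ in $V$. Testing with projections of arbitrary elements of $V$ and $U$ gives $A'(y)p=0$ and $B^\star p=0$. By Theorem 5.1(1), $p=0$, and so $p_l\to0$ in $L^2(\Omega)$. Now (21) yields the contradiction

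$$c_0\le A'(y_l)(p_l,p_l)+C_0\|p_l\|_{L^2}^2\to0.$$

For the second claim, we recall from [7] that PPCG is equivalent to the conjugate gradient method for the reduced problem in $w$, preconditioned by $\tilde M_u$ and started at $w=0$. The reduced Hessian is the form

$$\|w\|_{M_u}^2+\|A_j^{-1}B_jw\|_{M_y}^2,$$

so the energy norm of the error equals $\|\Delta n_i-\Delta n_{\rm ex}\|$. The eigenvalues $t_l$ of this form relative to $\tilde M_u$ are bounded below by a uniform constant $t_->0$.

By Rellich's theorem there is a closed subspace $V^0\subset V$ of finite codimension $m$ on which $C_0\|z\|_{L^2}^2\le\frac{c_0}2\|z\|_V^2$. If $z=A_j^{-1}B_jw$ lies in $V^0$, then (21) gives

$$\tfrac{c_0}{2}\|z\|_V^2\le(Bw)z\le C\|w\|_U\|z\|_V.$$

Such $w$ form a subspace of codimension at most $m$ in $U_j$. By the min–max principle, at most $m$ eigenvalues exceed a uniform constant $t_+>t_-$.

We use the minimizing property of the conjugate gradient method with the polynomial

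$$\Big(1-\frac t{t_+}\Big)^i\prod_{t_l>t_+}\Big(1-\frac t{t_l}\Big).$$

It has degree at most $m+i$ and equals one at zero. It vanishes at the large eigenvalues, and on $[t_-,t_+]$ it is bounded by $\varrho^i$ with $\varrho=1-t_-/t_+$. The initial error is, up to sign, the control component $w_{\rm ex}$ of $\Delta n_{\rm ex}$. Therefore

$$\|\Delta n_{m+i}-\Delta n_{\rm ex}\|^2\le t_+\varrho^{2i}\|w_{\rm ex}\|_{\tilde M_u}^2\le C\varrho^{2i}\|\Delta n_{\rm ex}\|^2.\qquad\square$$

**Remark 6.3.** The set $\mathcal S$ may be a path of regular deformations through buckling points, along which $\|A_j^{-1}\|$ is unbounded. The second claim, which uses only (21), shows that a fixed relative accuracy is still reached after a bounded number of iterations. The first claim, which rests on unique continuation, shows that the steps computed in this way remain bounded in terms of the residual.

## References

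[1] Agmon, S., Douglis, A., Nirenberg, L.: Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. Comm. Pure Appl. Math. **17**, 35–92 (1964)

[2] Ball, J.M.: Some open problems in elasticity. In: Geometry, Mechanics, and Dynamics, pp. 3–59. Springer (2002)

[3] Boulanger, P., Hayes, M.: Finite-amplitude waves in deformed Mooney–Rivlin materials. Quart. J. Mech. Appl. Math. **45**, 575–593 (1992)

[4] Choulli, M.: Applications of Elliptic Carleman Inequalities to Cauchy and Inverse Problems. Springer (2016)

[5] Ciarlet, P.G.: Mathematical Elasticity, Vol. I: Three-Dimensional Elasticity. North-Holland (1988)

[6] Giaquinta, M., Martinazzi, L.: An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs, 2nd edn. Edizioni della Normale (2012)

[7] Gould, N., Hribar, M., Nocedal, J.: On the solution of equality constrained quadratic programming problems arising in optimization. SIAM J. Sci. Comput. **23**(4), 1376–1395 (2001)

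[8] Isakov, V., Kim, N.: Carleman estimates with two large parameters for second order operators and applications to elasticity with residual stress. Applicationes Mathematicae **35**, 447–465 (2008)

[9] John, F.: Plane elastic waves of finite amplitude. Hadamard materials and harmonic materials. Comm. Pure Appl. Math. **19**, 309–341 (1966)

[10] Koch, H., Lin, C.L., Wang, J.N.: Doubling inequalities for the Lamé system with rough coefficients. arXiv:1512.05613 (2015)

[11] Lubkoll, L., Schiela, A., Weiser, M.: An optimal control problem in polyconvex hyperelasticity. SIAM J. Control Optim. **52**(3), 1403–1422 (2014)

[12] Lubkoll, L., Schiela, A., Weiser, M.: An affine covariant composite step method for optimization with PDEs as equality constraints. Optim. Methods Softw. **32**(5), 1132–1161 (2017)

[13] Nakamura, G., Wang, J.N.: Unique continuation for an elasticity system with residual stress and its applications. SIAM J. Math. Anal. **35**(2), 304–317 (2003)

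[14] Pliś, A.: A smooth linear elliptic differential equation without any solution in a sphere. Comm. Pure Appl. Math. **14**, 599–617 (1961)

[15] Schaller, M., Schiela, A., Stöcklein, M.: A composite step method with inexact step computations for PDE constrained optimization. Preprint SPP1962-098 (2018)

[16] Schiela, A., Stöcklein, M.: Optimal control of static contact in finite strain elasticity. Preprint SPP1962-097 (2018)

[17] Simpson, H.C., Spector, S.J.: On the positivity of the second variation in finite elasticity. Arch. Rational Mech. Anal. **98**, 1–30 (1987)

[18] Simpson, H.C., Spector, S.J.: Applications of estimates near the boundary to regularity of solutions in linearized elasticity. SIAM J. Math. Anal. **41**, 923–935 (2009)

[19] Uhlmann, G., Wang, J.N.: Unique continuation property for the elasticity with general residual stress. Inverse Probl. Imaging **3**, 309–317 (2009)
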